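\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\sHam}{\mathcal{W}}
\newcommand{\perH}{\mathcal{M}}
\newcommand{\sperH}{\mathcal{K}}
\numberwithin{equation}{section}

\begin{document}

\title[On Structured Matrices and Their Distance to Normality]{On structured canonical forms and the distance to normality in all unitarily invariant norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every complex (skew-)Hamiltonian or per(skew)-Hermitian matrix of order $2n$ is shown to be similar, by a unitary structure-preserving transformation, to the canonical form known for normal matrices plus a remainder bounded by an absolute constant times its distance to any prescribed normal matrix. One transformation serves all unitarily invariant norms at once. Hence, in each such norm, the structured and the unstructured distance to normality agree up to a factor independent of $n$. An example shows that in the Frobenius norm they can differ.
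\end{abstract}

\maketitle

\section{Introduction}
Let $\N_m$ be the set of normal matrices in $\C^{m\times m}$. For a unitarily invariant norm $\|\cdot\|$, the distance to normality
\[
d(A)=\min\{\|A-N\| : N\in\N_m\}
\]
measures how close to diagonal form $A$ can be brought by a unitary similarity. We ask how much of this is lost if the similarity has to preserve one of the structures $\mathcal S\in\{\Ham,\sHam,\perH,\sperH\}$,
\begin{align*}
\Ham&=\{A\in\C^{2n\times2n}: A^H=JAJ\} &&\text{Hamiltonian matrices,}\\
\sHam&=\imath\Ham &&\text{skew-Hamiltonian matrices,}\\
\perH&=\{A\in\C^{2n\times2n}: A^H=FAF\} &&\text{per-Hermitian matrices,}\\
\sperH&=\imath\perH &&\text{perskew-Hermitian matrices.}
\end{align*}
Here $J=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$, $F_k$ is the identity $I_k$ with its columns reversed, and $F=F_{2n}$. A unitary matrix is symplectic if it commutes with $J$, and perplectic if it commutes with $F$. Similarities of the first kind preserve $\Ham$ and $\sHam$, those of the second kind preserve $\perH$ and $\sperH$.

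Begovi\'c Kova\v{c}, Fa{\ss}bender and Saltenberger \cite[Theorems 2.2 and 3.1]{BFS} settled the case $d(A)=0$. They reduce every normal $A\in\mathcal S$ by such a similarity to a canonical form which is, up to a permutation, a direct sum of normal blocks of order at most two. The forms are displayed in \eqref{eq:canH} and \eqref{eq:canM} below.

We remove the hypothesis of normality. Given any $A\in\mathcal S$ and any $N\in\N_{2n}$, structured or not, we construct a unitary symplectic (resp.\ perplectic) $Z$ and a matrix $\Lambda$ in canonical form such that
\begin{equation}\label{eq:main}
\|Z^HAZ-\Lambda\|\le c\,\|A-N\|\qquad\text{for every unitarily invariant norm.}
\end{equation}
Neither $Z$ nor $\Lambda$ depends on the norm. No assumption is made on eigenvalue gaps, on the position of the spectrum, or on the size of $A$ or $A-N$. Throughout the paper $c=2.5\cdot10^6$, a value that has not been optimized. If only the spectral norm or only the Frobenius norm is of interest, $c$ may be replaced by $26$ or $240$, respectively. For $N=A$ we recover the theorems of \cite{BFS}. Since $\Lambda$ is normal, the left-hand side of \eqref{eq:main} is at least $d(A)$. So for a nearest $N$ the bound is optimal up to the constant, for each individual matrix $A$.

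The closest earlier result known to us is Herrera's symmetry bootstrap \cite[Section 7]{Her24}. It turns an unstructured normal approximant into a structured one and yields Lin's theorem on almost normal matrices for many symmetries, ours included \cite[Theorem 1.4]{Her24}. It works in the spectral norm, and it usually halves the exponent of the estimate it starts from \cite[Remark 2.10]{Her26}. The bound \eqref{eq:main} is linear and covers all unitarily invariant norms. We share with \cite{Her24} the idea of working on one side of the symmetry axis and obtaining the other side by reflection. The nearest normal matrix within $\mathcal S$ in the Frobenius norm is the subject of \cite{Beg21}, where a Jacobi-type method is shown to converge to a stationary point. Further exact and generic canonical forms are given in \cite{Sal19,CS20}.

The difficulty in \eqref{eq:main} is that the eigenvectors of $N$ belonging to one side of the symmetry axis may span a subspace which is far from neutral for $J$ or $F$. The defect solves a Lyapunov equation. Section~\ref{sec:defl} shows how to make it small by moving a few directions onto the axis, and Section~\ref{sec:approx} derives a structured normal approximant from this. The (skew-)Hamiltonian and per(skew)-Hermitian forms follow in Sections~\ref{sec:ham} and~\ref{sec:per}. Section~\ref{sec:dist} compares the two distances to normality.

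We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|v|$ for the Euclidean length of a vector, and $\re X=(X+X^H)/2$, $\im X=(X-X^H)/(2\imath)$. Let $\|X\|_{(r)}$ be the sum of the $r$ largest singular values of $X$, padded with zeros if necessary. The relation
\[
X\prec Y\quad\text{means}\quad \|X\|_{(r)}\le\|Y\|_{(r)}\ \text{ for all } r\ge1 .
\]
For matrices of equal size it is equivalent to $\|X\|\le\|Y\|$ for all unitarily invariant norms, by Fan's dominance theorem \cite[Theorem IV.2.2]{Bha97}. We use freely that $X^H\prec X$, that $PXQ\prec\|P\|_2\|Q\|_2X$, and that $X_j\prec a_jY$ with $a_j\geq 0$ implies $\sum X_j\prec(\sum a_j)Y$.

\section{Deflation of a Lyapunov integral by a normality-preserving perturbation}\label{sec:defl}
Let $D=\diag(\lambda_1,\dots,\lambda_p)$ with all $\im\lambda_j>0$. Let $T\in\C^{p\times p}$ be positive semidefinite with eigenvalues $\sigma_1\ge\dots\ge\sigma_p$. We will impose linear constraints on $v\in\C^p$ under which
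\begin{equation}\label{eq:gram}
\int_0^\infty|T^{1/2}e^{\imath sD}v|^2\,ds\le1600\,|v|^2 .
\end{equation}
Afterwards $D$ will be perturbed so that the constraints describe a spectral subspace.

Inequality \eqref{eq:gram} is a Carleson embedding with a matrix-valued measure, written in dual form. For such embeddings the usual testing condition gives only constants that grow with the dimension \cite{NPTV}. We argue with traces instead, combining spectral stopping in the manner of Cuculescu \cite{Cuc71} with an induction modelled on the Bellman function proof of the scalar embedding theorem \cite{NT97}.

\subsection{Dyadic decomposition of the spectrum}
The letter $t$ always denotes an integer power of $2$. A dyadic interval is a set $\alpha=[jt,(j+1)t)$ with $j\in\mathbb Z$. Its length is $|\alpha|=t$, its midpoint is $x_\alpha$, and $\alpha^+$ is the dyadic interval of length $2t$ containing it. Choose $t_{\min}$ and $t_{\max}$ with $t_{\min}\le\im\lambda_j<2t_{\max}$ for all $j$. Cover the numbers $\re\lambda_j$ by finitely many dyadic intervals of length $t_{\max}$, called roots. From now on $\alpha$ and $\beta$ run over the dyadic subintervals of the roots of length at least $t_{\min}$. To $\alpha$ we attach a square and a box in $\C=\R^2$,
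\[
Q_\alpha=\alpha\times[\,|\alpha|,2|\alpha|),\qquad \widehat Q_\alpha=\alpha\times(0,2|\alpha|).
\]
Let $P_\alpha$ and $\widehat P_\alpha$ be the corresponding spectral projections of $D$. They are diagonal, $\sum_\alpha P_\alpha=I$, and $\widehat P_\alpha=\sum_{\beta\subseteq\alpha}P_\beta$. Any two boxes are nested or disjoint.

Let $T_t$ arise from $T$ by replacing all eigenvalues $\le t$ with zero, and put
\[
B=\sum_\alpha T_{|\alpha|}^{1/2}P_\alpha,\qquad b_\alpha=\|BP_\alpha\|_F^2=\tr(T_{|\alpha|}P_\alpha).
\]
Since $T_{|\alpha|}\le T_t$ for $|\alpha|\ge t$, we have
\begin{equation}\label{eq:mass}
\sum_{|\alpha|\ge t}b_\alpha\le\tr T_t\qquad\text{for all }t.
\end{equation}

The difference $T^{1/2}-B$ needs no constraints. If $E_t$ is the spectral projection of $T$ for $(t/2,t]$, then $T^{1/2}-B=\sum_tE_tT^{1/2}\sum_{|\alpha|\ge t}P_\alpha$. The $E_t$ have orthogonal ranges, so
\[
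|(T^{1/2}-B)w|^2\le\sum_t t\sum_{|\alpha|\ge t}|P_\alpha w|^2=\sum_\alpha2|\alpha|\,|P_\alpha w|^2\le2w^H(\im D)w .
\]
For $w=e^{\imath sD}v$ the right-hand side is $-\frac{d}{ds}|w|^2$. Thus, for every $v$,
\begin{equation}\label{eq:high}
\int_0^\infty|(T^{1/2}-B)e^{\imath sD}v|^2\,ds\le|v|^2 .
\end{equation}

\subsection{Choice of the constraints}
By a \emph{constraint at $\alpha$} we mean a condition $u^Hv=0$ with $u$ in the range of $\widehat P_\alpha$. Two families of them are needed.

For $\lambda_j\in Q_\alpha$ write
\begin{equation}\label{eq:theta}
\lambda_j=x_\alpha+\tfrac32\imath|\alpha|+\tfrac1{\sqrt2}|\alpha|\theta_j,\qquad|\theta_j|\le1,
\end{equation}
and let $\Theta=\diag(\theta_1,\dots,\theta_p)$. Put $\gamma_0=3$ and $\gamma_\ell=(\ell+1)2^{-\ell}$ for $\ell\ge1$, so that $\sum_{\ell\ge0}\gamma_\ell=6$. The positive semidefinite matrix
\[
C_\alpha=\sum_{\ell\ge0}\frac{\gamma_\ell}6(B\Theta^\ell P_\alpha)^H(B\Theta^\ell P_\alpha)
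\]
has trace at most $b_\alpha$. The first family requires $v$ to be orthogonal to the eigenvectors of $C_\alpha$ with eigenvalues larger than $|\alpha|$. These are $k'_\alpha\le b_\alpha/|\alpha|$ constraints at $\alpha$. Imposed for all $\alpha$, they give
\begin{equation}\label{eq:local}
\sum_\alpha|\alpha|^{-1}v^HC_\alpha v\le\sum_\alpha|P_\alpha v|^2=|v|^2 .
\end{equation}

The second family is defined from the roots downwards. Set $\Phi_{\alpha^+}=0$ and $\Psi_{\alpha^+}=I$ if $\alpha$ is a root. Given $\Phi_{\alpha^+}\geq 0$, form
\[
\Phi'_\alpha=\Phi_{\alpha^+}+|\alpha|^{-1}BP_\alpha B^H .
\]
Let $\Phi_\alpha$ arise from $\Phi'_\alpha$ by replacing all eigenvalues $\ge1$ with zero, let $k''_\alpha$ be their number, and let $\mathcal L_\alpha$ be the spectral subspace of $\Phi'_\alpha$ for $[0,1)$. The matrix $\Psi_\alpha=I-\Phi_\alpha$ satisfies $0<\Psi_\alpha\le I$ and
\begin{equation}\label{eq:psi}
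g^H\Psi_{\alpha^+}g=g^H\Psi_\alpha g+|\alpha|^{-1}|P_\alpha B^Hg|^2\qquad\text{for }g\in\mathcal L_\alpha .
\end{equation}
We require
\begin{equation}\label{eq:second}
\Psi_{\alpha^+}^{-1}B\widehat P_\alpha v\in\mathcal L_\alpha ,
\end{equation}
which amounts to $k''_\alpha$ constraints at $\alpha$.

To count them, multiply the inequality $\tr\Phi_\alpha+k''_\alpha\le\tr\Phi_{\alpha^+}+b_\alpha/|\alpha|$ by $|\alpha|$ and sum over $|\alpha|\ge t$. Each parent occurs twice on the right, weighted with half its length, and cancels against its own term on the left. Hence $\sum_{|\alpha|\ge t}|\alpha|k''_\alpha\le\sum_{|\alpha|\ge t}b_\alpha$. Let $k(t)=\sum_{|\alpha|=t}(k'_\alpha+k''_\alpha)$. By \eqref{eq:mass},
\[
\sum_{t\ge t_0}t\,k(t)\le2\tr T_{t_0}\qquad\text{for every power of two }t_0 .
\]
It follows that
\begin{equation}\label{eq:count}
\sum_t t\min\{k(t),r\}\le4\|T\|_{(r)}\qquad\text{for all }r\ge1 .
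\end{equation}
Indeed, if $r>\operatorname{rank}T$, the sum is at most $2\tr T=2\|T\|_{(r)}$. Otherwise choose $t_0\in[\sigma_r,2\sigma_r)$. The terms with $t\ge t_0$ contribute at most $2\tr T_{t_0}\le2\|T\|_{(r)}$, and the others at most $rt_0\le2\|T\|_{(r)}$.

\subsection{Estimate of the integral}
Let $v$ satisfy all constraints. With $\mathbf 1_\beta$ the indicator function of $\beta$, consider the $\C^p$-valued step functions
\[
f=\sum_\beta|\beta|^{-1}\mathbf 1_\beta\,BP_\beta v,\qquad f_\alpha=\sum_{\beta\subseteq\alpha}|\beta|^{-1}\mathbf 1_\beta\,BP_\beta v .
\]
The mean of $f_\alpha$ over $\alpha$ is $\mu_\alpha=B\widehat P_\alpha v/|\alpha|$. We show by induction on $|\alpha|$ that
\begin{equation}\label{eq:bell}
\int_\alpha|f_\alpha-\mu_\alpha|^2\,dx+|\alpha|\,\mu_\alpha^H\Psi_{\alpha^+}^{-1}\mu_\alpha\le|\widehat P_\alpha v|^2 .
\end{equation}
Let $\alpha_1,\alpha_2$ be the halves of $\alpha$. If $|\alpha|=t_{\min}$, then $f_{\alpha_j}$, $\mu_{\alpha_j}$ and $\widehat P_{\alpha_j}$ are read as zero, so that \eqref{eq:bell} is trivial for the halves. With $\nu=(\mu_{\alpha_1}+\mu_{\alpha_2})/2$ we have $\mu_\alpha=\nu+BP_\alpha v/|\alpha|$. By \eqref{eq:second}, $g=\Psi_{\alpha^+}^{-1}\mu_\alpha$ lies in $\mathcal L_\alpha$. Using \eqref{eq:psi} and completing two squares, we find
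\begin{align*}
\mu_\alpha^H\Psi_{\alpha^+}^{-1}\mu_\alpha&=2\re g^H\mu_\alpha-g^H\Psi_{\alpha^+}g\\
&=\bigl(2\re g^H\nu-g^H\Psi_\alpha g\bigr)+|\alpha|^{-1}\bigl(2\re g^HBP_\alpha v-|P_\alpha B^Hg|^2\bigr)\\
&\le\nu^H\Psi_\alpha^{-1}\nu+|\alpha|^{-1}|P_\alpha v|^2 .
\end{align*}
On $\alpha_j$ we have $f_\alpha-\mu_\alpha=f_{\alpha_j}-\nu$. Since $\Psi_\alpha^{-1}\ge I$,
\begin{align*}
\int_\alpha|f_\alpha-\mu_\alpha|^2dx+|\alpha|\,\nu^H\Psi_\alpha^{-1}\nu
&=\sum_{j=1}^2\Bigl(\int_{\alpha_j}|f_{\alpha_j}-\mu_{\alpha_j}|^2dx+|\alpha_j|\bigl(|\mu_{\alpha_j}-\nu|^2+\nu^H\Psi_\alpha^{-1}\nu\bigr)\Bigr)\\
&\le\sum_{j=1}^2\Bigl(\int_{\alpha_j}|f_{\alpha_j}-\mu_{\alpha_j}|^2dx+|\alpha_j|\,\mu_{\alpha_j}^H\Psi_\alpha^{-1}\mu_{\alpha_j}\Bigr).
\end{align*}
By induction the last sum is at most $|\widehat P_{\alpha_1}v|^2+|\widehat P_{\alpha_2}v|^2$. The two estimates together prove \eqref{eq:bell}. At a root, \eqref{eq:bell} reads $\int_\alpha|f|^2dx\le|\widehat P_\alpha v|^2$. Therefore
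\begin{equation}\label{eq:step}
\int_\R|f|^2\,dx\le|v|^2 .
\end{equation}

Next we compare $Be^{\imath sD}v$ with the Fourier transform
\[
\hat f(s)=\int_\R f(x)e^{\imath sx}dx=\sum_\alpha e^{\imath sx_\alpha}\sinc(s|\alpha|/2)\,BP_\alpha v,\qquad\sinc x=\frac{\sin x}x .
\]
Inserting \eqref{eq:theta} and expanding in powers of $\Theta$ gives
\begin{equation}\label{eq:expand}
Be^{\imath sD}v-\hat f(s)=\sum_{\ell\ge0}\sum_\alpha e^{\imath sx_\alpha}\varphi_\ell(s|\alpha|)\,B\Theta^\ell P_\alpha v,
\end{equation}
where
\[
\varphi_0(x)=e^{-3x/2}-\sinc(x/2),\qquad\varphi_\ell(x)=\frac{(\imath x/\sqrt2)^\ell}{\ell!}e^{-3x/2}\quad(\ell\ge1).
\]
For $x>0$ we have $|\varphi_\ell(x)|\le\gamma_\ell\min\{x,1/x\}$. For $\ell\ge1$ this follows from $x^je^{-3x/2}\le j!\,(2/3)^j$ with $j=\ell\pm1$ and from $\sqrt2/3<1/2$. For $\ell=0$ note that $|\varphi_0(x)|\le\frac32x+\frac14x$ and $x|\varphi_0(x)|\le\frac23+2$.

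We need a Bessel inequality of a type familiar from wavelet frames. If $|\varphi(x)|\le\min\{x,1/x\}$, then for arbitrary vectors $a_\alpha$
\begin{equation}\label{eq:bessel}
\int_0^\infty\Bigl|\sum_\alpha e^{\imath sx_\alpha}\varphi(s|\alpha|)a_\alpha\Bigr|^2ds\le36\sum_\alpha\frac{|a_\alpha|^2}{|\alpha|}.
\end{equation}
To see this, let $\omega(x)=\min\{x^2,x^{-1/2}\}$ and $\eta(x)=\min\{1,x^{-3/2}\}$, with $\eta(0)=1$. Then $|\varphi|^2\le\omega\eta$,
\[
\sum_t\omega(st)\le\frac43+\frac1{1-2^{-1/2}}<4.75,\qquad\sum_{j\ge0}\eta(2\pi j)<1.2 .
\]
Put $q_t(s)=\sum_{|\alpha|=t}e^{\imath sx_\alpha}a_\alpha$. By the Cauchy--Schwarz inequality the integrand in \eqref{eq:bessel} is at most $4.75\sum_t\eta(st)|q_t(s)|^2$. The function $|q_t|^2$ has period $2\pi/t$, and its integral over a period is $(2\pi/t)\sum_{|\alpha|=t}|a_\alpha|^2$. As $\eta$ is nonincreasing and $4.75\cdot1.2\cdot2\pi<36$, we obtain \eqref{eq:bessel}.

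By \eqref{eq:bessel}, the Cauchy--Schwarz inequality and \eqref{eq:local}, the norm of \eqref{eq:expand} in $L^2(0,\infty)$ is at most
\[
\sum_{\ell\ge0}6\gamma_\ell\Bigl(\sum_\alpha\frac{|B\Theta^\ell P_\alpha v|^2}{|\alpha|}\Bigr)^{1/2}\le36\Bigl(\sum_\alpha\frac{v^HC_\alpha v}{|\alpha|}\Bigr)^{1/2}\le36|v| .
\]
The norm of $\hat f$ is at most $\sqrt{2\pi}\,|v|$ by \eqref{eq:step} and Plancherel's theorem. Together with \eqref{eq:high} and $1+\sqrt{2\pi}+36<40$, this proves \eqref{eq:gram}.

\subsection{Deflation by Householder transformations}\label{sec:house}
List the constraint vectors as $u_1,\dots,u_k$, where $u_j$ is a constraint at $\beta_j$ and $|\beta_1|\le\dots\le|\beta_k|$. We construct unitary matrices $U_j$ and index sets $\Omega_j$, starting from $\Omega_0=\emptyset$, such that $U_j$ acts only on the coordinates selected by $\widehat P_{\beta_j}$ and
\[
U_j\cdots U_1\operatorname{span}\{u_1,\dots,u_j\}=\operatorname{span}\{e_i:i\in\Omega_j\}.
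\]
Every earlier box is contained in $\widehat Q_{\beta_j}$ or disjoint from it. So $U_{j-1}\cdots U_1u_j$ lies in the range of $\widehat P_{\beta_j}$. Set its coordinates in $\Omega_{j-1}$ to zero and call the result $y$. If $y=0$, take $U_j=I$ and $\Omega_j=\Omega_{j-1}$. Otherwise pick $i$ with $y_i\ne0$ and put $\Omega_j=\Omega_{j-1}\cup\{i\}$. For $U_j$ take a Householder reflection which acts on the support of $y$ and maps $y$ to a multiple of $e_i$.

Let $U=U_k\cdots U_1$. Let $D'$ arise from $D$ by replacing $\lambda_i$ with $\re\lambda_i$ for $i\in\Omega_k$, and put $\widetilde D=U^HD'U$. This matrix is normal. Its eigenvectors for nonreal eigenvalues span $\{u_1,\dots,u_k\}^\perp$, where \eqref{eq:gram} holds. Moreover,
\begin{equation}\label{eq:diff}
D-\widetilde D=U^H(UD-DU)+U^H(D-D')U .
\end{equation}

Let $U^{(t)}$ be the product of the factors $U_j$ with $|\beta_j|=t$. Since $U^{(t)}-I$ has rank at most $k(t)$, the commutator $U^{(t)}D-DU^{(t)}$ has rank at most $2k(t)$. The matrix $U^{(t)}$ is block diagonal with respect to the boxes of width $t$, and it is the identity on all other coordinates. Subtracting from $D$ the centre of the box in each block shows that the commutator has spectral norm at most $\sqrt5\,t$. Further, the steps with $|\beta_j|=t$ contribute at most $k(t)$ diagonal entries to $D-D'$, each of modulus less than $2t$. The product rule for commutators, \eqref{eq:diff} and \eqref{eq:count} yield
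\[
\|D-\widetilde D\|_{(r)}\le(2\sqrt5+2)\sum_t t\min\{k(t),r\}\le26\|T\|_{(r)} .
\]
This completes the proof of the following theorem.

\begin{Theorem}[Deflation]\label{thm:defl}
Let $D\in\C^{p\times p}$ be diagonal with spectrum in the open upper half-plane, and let $T\in\C^{p\times p}$ be positive semidefinite. There is a normal matrix $\widetilde D$ with spectrum in the closed upper half-plane such that $D-\widetilde D\prec26\,T$ and such that \eqref{eq:gram} holds for all $v$ in the spectral subspace of $\widetilde D$ for the open upper half-plane.
\end{Theorem}

\section{Structured normal approximation of matrices that are self-adjoint for a unitary Hermitian form}\label{sec:approx}
All four structures will be reduced to the following setting. Let $\Gamma=\Gamma^H=\Gamma^{-1}\in\C^{m\times m}$, of any signature, and let $A\in\C^{m\times m}$ satisfy
\begin{equation}\label{eq:struct}
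A^H=\Gamma A\Gamma .
\end{equation}
Equivalently, $\Gamma$ commutes with $\re A$ and anticommutes with $\im A$. Let $N\in\N_m$ and $\Delta=A-N$. Let the columns of $V$ be an orthonormal eigenvector basis of the spectral subspace of $N$ for the open upper half-plane; empty matrices are allowed. Then $NV=VD$ and $N^HV=VD^H$ with $D$ diagonal. Put $G=V^H\Gamma V$. From \eqref{eq:struct} we get
\begin{equation}\label{eq:lyap}
\begin{aligned}
GD-D^HG&=V^H(\Delta^H\Gamma-\Gamma\Delta)V\prec2\Delta,\\
DG-GD^H&=V^H(\Gamma\Delta^H-\Delta\Gamma)V\prec2\Delta .
\end{aligned}
\end{equation}

\subsection{The case of a nearly neutral spectral subspace}\label{sec:neutral}
Assume first that $\|G\|_2\le\frac12$. We apply L\"owdin's symmetric orthogonalization \cite{Low50} to $K=[V,\ \Gamma V]$. Put
\[
\widehat G=\begin{bmatrix}0&G\\G&0\end{bmatrix},\qquad\widehat D=\begin{bmatrix}D&0\\0&D^H\end{bmatrix},\qquad S=(I+\widehat G)^{-1/2},\qquad\widehat W=KS .
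\]
Since $K^HK=I+\widehat G$, the columns of $\widehat W$ are orthonormal, $\|K\|_2\le\sqrt{3/2}$ and $\|S\|_2\le\sqrt2$. The matrix $\Sigma=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$ commutes with $S$ and satisfies $\Gamma K=K\Sigma$. Hence $\widehat W$ has the form $[W,\ \Gamma W]$, and the projection $\Pi=I-\widehat W\widehat W^H$ commutes with $\Gamma$. Consequently
\begin{equation}\label{eq:M}
M=WDW^H+\Gamma WD^HW^H\Gamma+\Pi(\re A)\Pi
\end{equation}
is normal and satisfies $M^H=\Gamma M\Gamma$. We estimate the three terms of
\begin{equation}\label{eq:three}
A-M=(A\widehat W-\widehat W\widehat D)\widehat W^H+(I-\Pi)A\Pi+\imath\,\Pi(\im A)\Pi .
\end{equation}

By \eqref{eq:struct}, $R=AK-K\widehat D$ equals $[\Delta V,\ \Gamma\Delta^HV]$, so $R\prec2\Delta$. By \eqref{eq:lyap}, $\widehat D\widehat G-\widehat G\widehat D\prec4\Delta$. The coefficients of $(1+x)^{-1/2}=\sum a_jx^j$ satisfy $\sum j|a_j|2^{1-j}=\frac12(1-\frac12)^{-3/2}=\sqrt2$. Expanding $S$ in powers of $\widehat G$ therefore gives $\widehat DS-S\widehat D\prec\sqrt2(\widehat D\widehat G-\widehat G\widehat D)$, and
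\[
A\widehat W-\widehat W\widehat D=RS+K(\widehat DS-S\widehat D)\prec(2\sqrt2+4\sqrt3)\Delta .
\]
The map $X\mapsto\Gamma X^H\Gamma$ preserves singular values. As $\Pi K=0$, it takes the second term of \eqref{eq:three} to
\[
\Pi A(I-\Pi)=\Pi RS\widehat W^H\prec2\sqrt2\,\Delta .
\]
Finally let $Y=\Pi(\im A)\Pi$. From $\Pi V=0$ we get $\Pi(\im N)\Pi\le0$, that is, $Y\le\Pi(\im\Delta)\Pi$. By Weyl's monotonicity principle the positive part of $Y$ satisfies $Y_+\prec\Delta$. Since $Y$ anticommutes with $\Gamma$, we have $Y=Y_+-\Gamma Y_+\Gamma\prec2\Delta$. The three constants add up to $4\sqrt2+4\sqrt3+2<15$.

In the spectral norm the constants $2,4,2$ for $R$, $\widehat D\widehat G-\widehat G\widehat D$ and $Y$ improve to $\sqrt2,2,1$, by the block structure of these matrices. The total becomes $5+2\sqrt3$.

For the Frobenius norm let $\mathcal A=\diag(A,\widehat D)$ and $\mathcal B=\left[\begin{smallmatrix}0&K\\K^H&0\end{smallmatrix}\right]$. The nonzero blocks of $\mathcal A\mathcal B-\mathcal B\mathcal A$ are $R$ and $-[\Delta^HV,\ \Gamma\Delta V]^H$, so its Frobenius norm is at most $2\|\Delta\|_F$. The sign function, with $\operatorname{sign}0=0$, is $\sqrt2$-Lipschitz on the spectrum of $\mathcal B$, and $\operatorname{sign}\mathcal B=\left[\begin{smallmatrix}0&\widehat W\\\widehat W^H&0\end{smallmatrix}\right]$. Compare the commutators of $\mathcal A$ with $\mathcal B$ and with $\operatorname{sign}\mathcal B$ entrywise in an eigenbasis of $\mathcal B$. This gives
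\[
\|A\widehat W-\widehat W\widehat D\|_F^2+\|\widehat W^HA-\widehat D\widehat W^H\|_F^2\le8\|\Delta\|_F^2 .
\]
The second term of \eqref{eq:three} equals $\widehat W(\widehat W^HA-\widehat D\widehat W^H)\Pi$, and $\|Y\|_F^2=2\|Y_+\|_F^2\le2\|\Delta\|_F^2$. The three terms are mutually orthogonal. We have thus shown that $\|G\|_2\le\frac12$ implies
\begin{equation}\label{eq:neutral}
A-M\prec15\Delta,\qquad\|A-M\|_2\le(5+2\sqrt3)\|\Delta\|_2,\qquad\|A-M\|_F\le\sqrt{10}\,\|\Delta\|_F .
\end{equation}

\subsection{The general case}
Now let $G$ be arbitrary. By \eqref{eq:lyap}, $GD-D^HG=\imath L$ with $L$ Hermitian and $L\prec2\Delta$. For $w(s)=e^{\imath sD}v$ we have $\frac d{ds}w^HGw=-w^HLw$ and $w(s)\to0$ as $s\to\infty$. Hence
\begin{equation}\label{eq:int}
v^HGv=\int_0^\infty w(s)^HLw(s)\,ds .
\end{equation}
Apply Theorem~\ref{thm:defl} with $T=3200\,(L^2)^{1/2}$. By \eqref{eq:int} and \eqref{eq:gram}, $|v^HGv|\le\frac12|v|^2$ on the spectral subspace $\mathcal V$ of $\widetilde D$ for the open upper half-plane. The matrix
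\[
\widetilde N=N+V(\widetilde D-D)V^H
\]
is normal, and its spectral subspace for the open upper half-plane is $V\mathcal V$. So $\widetilde N$ meets the assumption of Section~\ref{sec:neutral}. Let $M$ be the matrix \eqref{eq:M} formed from $A$ and $\widetilde N$. Since $A-\widetilde N\prec(1+26\cdot6400)\Delta$, the first bound in \eqref{eq:neutral} gives
\[
A-M\prec15\cdot166401\,\Delta\prec c\,\Delta .
\]

\subsection{Smaller constants for the spectral and the Frobenius norm}
For these two norms there are cheaper choices of $\widetilde D$. Suppose $\varepsilon=\|\Delta\|_2>0$, as otherwise $G=0$ and nothing needs to be done.

For the spectral norm, replace every $\lambda_j$ with $\im\lambda_j\le2\varepsilon$ by its real part. If $v$ is supported on the other coordinates, \eqref{eq:int} gives $|v^HGv|\le2\varepsilon|v|^2\int_0^\infty e^{-4\varepsilon s}ds=\frac12|v|^2$. Since $\|A-\widetilde N\|_2\le3\varepsilon$, \eqref{eq:neutral} yields $\|A-M\|_2\le26\varepsilon$.

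For the Frobenius norm we use the squares of Section~\ref{sec:defl}. Let $t_i$ be the side length of the square containing $\lambda_i$, and let $\delta_{i\alpha}$ be the distance from $\overline{\lambda_i}$ to $Q_\alpha$. For the squares of side $t$, the vertical distance is at least $t+t_i$. The horizontal distances, in increasing order, are at least $0,0,0,t,t,2t,2t,\dots$. Comparison with an integral shows
\[
\sum_{|\alpha|\le t_i}\frac{|\alpha|^2}{\delta_{i\alpha}^2}\le\sum_{t\le t_i}\Bigl(\frac{3t^2}{(t+t_i)^2}+\frac{\pi t}{t+t_i}\Bigr)\le3\cdot0.42+1.27\pi<\frac{16}3 .
\]
Define positive semidefinite matrices $C'_\alpha$ by $v^HC'_\alpha v=\sum_{i:\,t_i\ge|\alpha|}\delta_{i\alpha}^2|(GP_\alpha v)_i|^2$. Then
\[
\sum_\alpha\tr C'_\alpha\le\sum_{i,j}|G_{ij}|^2|\lambda_j-\overline{\lambda_i}|^2=\|L\|_F^2\le4\|\Delta\|_F^2 .
\]
Require $v$ to be orthogonal to the $k_\alpha$ eigenvectors of $C'_\alpha$ with eigenvalues larger than $3|\alpha|^2/256$. Since $G$ is Hermitian, the Cauchy--Schwarz inequality gives for such $v$
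\[
|v^HGv|\le2\sum_\alpha\sum_{i:\,t_i\ge|\alpha|}|v_i|\,|(GP_\alpha v)_i|\le2\Bigl(\frac{16}3|v|^2\Bigr)^{1/2}\Bigl(\sum_\alpha\frac{v^HC'_\alpha v}{|\alpha|^2}\Bigr)^{1/2}\le\frac12|v|^2 .
\]
Carry out the construction of Section~\ref{sec:house} with these constraints. Their vectors lie in the ranges of the $P_\alpha$, so $U$ is block diagonal with respect to the squares. In the block of $Q_\alpha$, the commutator $UD-DU$ has rank at most $2k_\alpha$ and spectral norm at most $\sqrt2|\alpha|$. For $D-D'$ the corresponding bounds are $k_\alpha$ and $2|\alpha|$. By \eqref{eq:diff},
\[
\|D-\widetilde D\|_F^2\le16\sum_\alpha k_\alpha|\alpha|^2\le16\cdot\frac{256}3\cdot4\|\Delta\|_F^2\le74^2\|\Delta\|_F^2 .
\]
Now \eqref{eq:neutral} yields $\|A-M\|_F\le75\sqrt{10}\,\|\Delta\|_F\le240\|\Delta\|_F$. Collecting the results of this section, we arrive at the central statement of the paper.

\begin{Theorem}[Structured normal approximation]\label{thm:approx}
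Let $\Gamma\in\C^{m\times m}$ be Hermitian and unitary, let $A^H=\Gamma A\Gamma$, and let $N\in\N_m$. There is a normal matrix $M$ of the form \eqref{eq:M}, in particular with $M^H=\Gamma M\Gamma$, such that
\[
\|A-M\|\le c\,\|A-N\|,\qquad c=2.5\cdot10^6,
\]
holds simultaneously for all unitarily invariant norms. With possibly different choices of $M$, the constant can be lowered to $26$ for the spectral norm and to $240$ for the Frobenius norm.
\end{Theorem}

\section{Approximate canonical form for arbitrary (skew-)Hamiltonian matrices}\label{sec:ham}
The canonical form can be read off from \eqref{eq:M}. Suppose that $m=2n$ and $\tr\Gamma=0$, and let $W$ have $n_1$ columns. On the range of $[W,\ \Gamma W]$ the trace of $\Gamma$ is zero, so it is zero on the range of $\Pi$ as well. That space has dimension $2n_2$ with $n_2=n-n_1$, and on it $M$ is Hermitian and commutes with $\Gamma$. Hence it has an orthonormal basis $p_j,q_j$, $j=1,\dots,n_2$, with
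\[
\Gamma p_j=p_j,\quad\Gamma q_j=-q_j,\quad Mp_j=(a_j+b_j)p_j,\quad Mq_j=(a_j-b_j)q_j,\qquad a_j,b_j\in\R .
\]
Append the columns $(p_j+q_j)/\sqrt2$ to $W$ and call the result $Z_1$. Then $[Z_1,\ \Gamma Z_1]$ is unitary, and
\begin{equation}\label{eq:common}
[Z_1,\ \Gamma Z_1]^HM[Z_1,\ \Gamma Z_1]=\begin{bmatrix}\Lambda_1&\Lambda_2\\\Lambda_2&\Lambda_1^H\end{bmatrix},\qquad
\begin{aligned}\Lambda_1&=\diag(D,a_1,\dots,a_{n_2}),\\\Lambda_2&=\diag(0_{n_1},b_1,\dots,b_{n_2}).\end{aligned}
\end{equation}

\subsection{Hamiltonian matrices}
For $H\in\Ham$, the matrices $\Gamma=\imath J$ and $A=\imath H$ satisfy \eqref{eq:struct}. Given $N\in\N_{2n}$, apply Theorem~\ref{thm:approx} to $A$ and $\imath N$. The unitary matrix $Z=[Z_1,\ \imath\Gamma Z_1]=[Z_1,\ -JZ_1]$ commutes with $J$, and \eqref{eq:common} becomes
\[
Z^H(-\imath M)Z=\begin{bmatrix}-\imath\Lambda_1&\Lambda_2\\-\Lambda_2&-\imath\Lambda_1^H\end{bmatrix}.
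\]
Since $H+\imath M=-\imath(A-M)$, we obtain the following extension of \cite[Theorem 2.2]{BFS}, which is the case $N=H$.

\begin{Theorem}[Approximate canonical form for Hamiltonian matrices]\label{thm:ham}
Let $H\in\Ham$ and $N\in\N_{2n}$. There are a unitary symplectic matrix $Z$ and diagonal matrices $D_1\in\C^{n_1\times n_1}$ with $\re D_1>0$, $D_2\in\imath\R^{n_2\times n_2}$ and $D_3\in\R^{n_2\times n_2}$, where $n_1+n_2=n$, such that
\begin{equation}\label{eq:canH}
Z^HHZ=\begin{bmatrix}D_1&0&0&0\\0&D_2&0&D_3\\0&0&-D_1^H&0\\0&-D_3&0&D_2\end{bmatrix}+E,\qquad E\in\Ham,
\end{equation}
and $\|E\|\le c\,\|H-N\|$ for all unitarily invariant norms. Alternatively, one can achieve $\|E\|_2\le26\|H-N\|_2$, or $\|E\|_F\le240\|H-N\|_F$.
\end{Theorem}

\subsection{Skew-Hamiltonian matrices}
For $A\in\sHam$, apply Theorem~\ref{thm:ham} to $-\imath A$ and $-\imath N$ and multiply \eqref{eq:canH} by $\imath$. The remainder then lies in $\sHam$ and obeys the same bounds.

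\section{Approximate canonical form for arbitrary per(skew)-Hermitian matrices}\label{sec:per}
\subsection{Per-Hermitian matrices}
A matrix $A\in\perH$ satisfies \eqref{eq:struct} with $\Gamma=F$, and $\tr F=0$. Take $M$ from Theorem~\ref{thm:approx} and $Z_1$ as in \eqref{eq:common}. The unitary matrix $Z=[Z_1,\ FZ_1F_n]$ commutes with $F$, and
\[
Z^HMZ=\begin{bmatrix}\Lambda_1&\Lambda_2F_n\\F_n\Lambda_2&F_n\Lambda_1^HF_n\end{bmatrix}.
\]
This gives the next theorem, whose case $N=A$ is \cite[Theorem 3.1]{BFS}.

\begin{Theorem}[Approximate canonical form for per-Hermitian matrices]\label{thm:per}
Let $A\in\perH$ and $N\in\N_{2n}$. There is a unitary perplectic matrix $Z$ such that
\begin{equation}\label{eq:canM}
Z^HAZ=\begin{bmatrix}D&&\\&X&\\&&F_{n_1}D^HF_{n_1}\end{bmatrix}+E,\qquad E\in\perH,
\end{equation}
and $\|E\|\le c\,\|A-N\|$ for all unitarily invariant norms. Here $D\in\C^{n_1\times n_1}$ is diagonal with $\im D>0$, and $X$ is real, symmetric, persymmetric and zero outside its diagonal and antidiagonal. Alternatively, one can achieve $\|E\|_2\le26\|A-N\|_2$, or $\|E\|_F\le240\|A-N\|_F$.
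\end{Theorem}

\subsection{Perskew-Hermitian matrices}
For $A\in\sperH$, Theorem~\ref{thm:per} applies to $-\imath A$ and $-\imath N$. Multiplying \eqref{eq:canM} by $\imath$ gives the form for $A$, again with unchanged bounds.

\section{Structured and unstructured distance to normality}\label{sec:dist}
\subsection{Equivalence of the two distances}
For $A\in\mathcal S$ and a unitarily invariant norm, put
\[
d_{\mathcal S}(A)=\min\{\|A-M\|:M\in\N_{2n}\cap\mathcal S\}.
\]
The canonical forms are normal and belong to $\mathcal S$. Taking for $N$ a nearest normal matrix in Sections~\ref{sec:ham} and~\ref{sec:per} thus proves

\begin{Theorem}\label{thm:dist}
Let $\mathcal S\in\{\Ham,\sHam,\perH,\sperH\}$ and $A\in\mathcal S$. In every unitarily invariant norm,
\[
d(A)\le d_{\mathcal S}(A)\le c\,d(A).
\]
In the spectral norm $c$ can be replaced by $26$, and in the Frobenius norm by $240$.
\end{Theorem}

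Any upper bound for $d(A)$ therefore carries over to the remainders in \eqref{eq:canH} and \eqref{eq:canM}. For instance, let $N$ be obtained by discarding the strictly upper triangular part of an ordinary Schur form of $A$. Then we can achieve
\[
\|E\|_F\le240\Bigl(\|A\|_F^2-\sum_j|\lambda_j(A)|^2\Bigr)^{1/2},
\]
a fixed multiple of Henrici's departure from normality \cite{Hen62}. This holds even when $A$ has no structure-preserving triangular form.

\subsection{An example}
The two distances need not be equal. Let
\[
H=\begin{bmatrix}\imath S&2B\\0&\imath S^T\end{bmatrix}\in\Ham,\qquad S=\begin{bmatrix}0&2\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\0&2\end{bmatrix}.
\]
A normal matrix $N=[N_{ij}]_{i,j=1}^2$ satisfies $\|N_{12}\|_F=\|N_{21}\|_F$, as one sees from the trace of the leading block of $NN^H-N^HN$. This fact also underlies L\'aszl\'o's lower bound for the distance to normality \cite{Las94}. It gives
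\[
\|H-N\|_F^2=\|\imath S-N_{11}\|_F^2+\|\imath S^T-N_{22}\|_F^2+2\|B-N_{12}\|_F^2+2\|B\|_F^2\ge8 .
\]
Equality holds exactly for the normal matrices of the form $N=\left[\begin{smallmatrix}\imath S&B\\Y&\imath S^T\end{smallmatrix}\right]$. Such a matrix is normal if and only if
\[
Y^HY=YY^H=B^2+SS^T-S^TS=\diag(3,1),\qquad SY^H-Y^HS^T=BS-S^TB .
\]
By the first condition $Y$ commutes with $\diag(3,1)$. So that condition is equivalent to $Y=\diag(y_1,y_2)$ with $|y_1|^2=3$ and $|y_2|=1$. The second condition then reads $y_1=2y_2+2$. The solutions are
\[
(y_1,y_2)=\Bigl(\frac{3\pm\imath\sqrt{39}}4,\ \frac{-5\pm\imath\sqrt{39}}8\Bigr),
\]
with equal signs. In neither case is $Y$ Hermitian. Thus $H$ has exactly two nearest normal matrices in the Frobenius norm, neither is Hamiltonian, and $d_{\Ham}(H)>d(H)=\sqrt8$. The Hermitian matrices $\imath J$ and $F$ are unitarily similar, so the example carries over to the other three structures.

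\section{Concluding Remarks}
The canonical forms of \cite{BFS} have been extended from normal to arbitrary complex (skew-)Hamiltonian and per(skew)-Hermitian matrices of even order. The remainder is of the order of the unstructured distance to normality, uniformly in the dimension and in the choice of the unitarily invariant norm. The best constants are not determined here; in the Frobenius norm the best one lies in $(1,240]$. Structures defined by the transpose instead of the conjugate transpose have not been treated.

\begin{thebibliography}{99}
\bibitem{Beg21} E. Begovi\'c Kova\v{c}, \emph{Finding the closest normal structured matrix}, Linear Algebra Appl. 617 (2021); arXiv:2003.06391.
\bibitem{BFS} E. Begovi\'c Kova\v{c}, H. Fa{\ss}bender and P. Saltenberger, \emph{On normal and structured matrices under unitary structure-preserving transformations}, arXiv:1810.03369.
\bibitem{Bha97} R. Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.
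\bibitem{Cuc71} I. Cuculescu, \emph{Martingales on von Neumann algebras}, J. Multivariate Anal. 1 (1971), 17--27.
\bibitem{CS20} R. J. de la Cruz and P. Saltenberger, \emph{Generic canonical forms for perplectic and symplectic normal matrices}, arXiv:2006.16790.
\bibitem{Hen62} P. Henrici, \emph{Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices}, Numer. Math. 4 (1962), 24--40.
\bibitem{Her24} D. Herrera, \emph{A projection characterization and symmetry bootstrap for elements of a von Neumann algebra that are nearby commuting elements}, arXiv:2412.20795.
\bibitem{Her26} D. Herrera, \emph{Applications of the projection characterization and symmetry bootstrap for operators that are nearby commuting operators}, arXiv:2609.15057.
\bibitem{Las94} L. L\'aszl\'o, \emph{An attainable lower bound for the best normal approximation}, SIAM J. Matrix Anal. Appl. 15 (1994), 1035--1043.
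\bibitem{Low50} P.-O. L\"owdin, \emph{On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals}, J. Chem. Phys. 18 (1950), 365--375.
\bibitem{NPTV} F. Nazarov, G. Pisier, S. Treil and A. Volberg, \emph{Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts}, J. Reine Angew. Math. 542 (2002), 147--171.
\bibitem{NT97} F. Nazarov and S. Treil, \emph{The hunt for a Bellman function: applications to estimates for singular integral operators and to other classical problems of harmonic analysis}, St. Petersburg Math. J. 8 (1997), 721--824.
\bibitem{Sal19} P. Saltenberger, \emph{Structure-preserving diagonalization of matrices in indefinite inner product spaces}, arXiv:1910.12307.
\end{thebibliography}

\end{document}
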